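# Minimax Rates for the Random Slope Density with a Machine-Learned Location–Scale First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** When random coefficients are independent of a treatment only given controls, estimates of their density rely on machine-learned first stages. This paper determines, up to constants, what first-stage errors cost for the marginal slope density. The treatment follows a location–scale model whose residual has a rational score, as normal and Student residuals do. Conditional coefficient densities have Sobolev smoothness $s\ge1/2$ in the slope and Gaussian-type tails in the intercept. Location and scale are learned with uniform errors $\epsilon$ and $\eta$. The outcome distribution is learned with error $\delta$, not below an explicit floor. For a residual with tail index $\kappa$, the minimax $L_2$-rate is $n^{-s/(2s+1+\kappa)}+\eta\,\delta^{2s/(2s+1+\kappa)}$, so a bounded location error costs nothing. For a normal residual and no outcome learner, it is $(\log n)^{-s}+\epsilon^{\min(1,s)}+\eta^{\min(1,s/2)}$. The rate is also found for all other light-tailed residuals in the class, with or without an outcome learner. The lower bounds use models that have different slope densities but the same joint law of outcome and treatment.

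## 1 Introduction

In the random coefficient model
$$Y=B_0+B_1W,$$
the density of $B_1$ describes how the effect of a treatment $W$ varies across individuals. With observational data, $B=(B_0,B_1)$ can usually be taken as independent of $W$ only given controls $X$.

Martin (2022) combines a sieve with generic machine learning (ML) to handle many controls. If his learners converge at rate $n^{-\varphi}$, his bound for the conditional density multiplies $\varphi$ by a factor below one, which reflects ill-posedness (Theorem 4.1 there). The bound worsens when $W$ is replaced by the generated regressor $W-\hat g(X)$ (Corollary 4.2 there). His marginal density estimator averages the conditional estimates and inherits their rate. These are upper bounds for one method, so they leave open which losses are unavoidable.

This paper answers that question for the marginal slope density. It assumes a location–scale treatment whose residual has a rational score, uniform error bounds for the learned location and scale, and the smoothness and tail conditions of Section 2. Theorem 4.1 gives matching upper and lower bounds in the sample size and three first-stage errors. It has two main consequences.

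First, consider a residual with polynomial tails. A bounded location error then has no effect on the rate. If the other two errors equal $n^{-\varphi}$, their joint contribution is $n^{-\varphi(1+\vartheta)}$ for an explicit $\vartheta\in(0,1)$. The optimal factor on the ML exponent thus lies strictly between one and two.

Second, consider a light-tailed residual. A generated regressor now has an unavoidable price, even when $\mathbf E[Y|X,W]$ is known. Without an outcome learner, a location error $\epsilon$ costs $\epsilon^{\min(1,s/d)}$, where $s$ is the smoothness and $d$ is the degree of the score. This price is polynomial in $\epsilon$, although sampling error decays only logarithmically in $n$.

**Related literature.** Under full independence, the model is studied by Beran and Hall (1992) and Hoderlein, Klemelä and Mammen (2010). Holzmann and Meister (2020) obtain optimal pointwise rates for regressors with polynomial tails, and Gaillac and Gautier (2022) treat regressors with limited variation. Breunig (2021) gives upper bounds when controls shift the coefficients. To my knowledge, this literature contains no lower bound in terms of first-stage errors.

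The minimax formulation with black-box learners is due to Balakrishnan, Kennedy and Wasserman (2023). The closest result is by Jin, Mackey and Syrgkanis (2025), for a constant slope. There the product of two first-stage errors is essentially optimal for normal residuals and can be beaten for independent non-normal ones. For the slope density, the dividing line is instead between light and heavy tails. Klyne and Shah (2023) use a location–scale first stage for average partial effects.

Several ideas are borrowed. The estimator has the augmented form of Robins, Rotnitzky and Zhao (1994). It extrapolates analytic functions, as do Demanet and Townsend (2019) and Gaillac and Gautier (2022). Its use of large treatment values is a form of identification at infinity (Chamberlain, 1986); Bodik and Thams (2026) use extreme proxies for deconfounding. Le, Bariletto, Rinaldo and Ho (2026) study the general principle, used in the lower bound, that a differential equation for a mixture kernel destroys identification.

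Section 2 sets up the model, Section 3 defines the estimator and Section 4 states the results. Section 5 concludes. All proofs are in the appendix.

## 2 Model Setup and Identification

The data are $n$ independent copies of $(X,W,Y)$, where $Y=B_0+B_1W$. The dimension of $X$ plays no role. The target is the density $f_{B_1}$. Its characteristic function is $\phi(\xi)$, and that of $B_1$ given $X=x$ is $\phi(\xi|x)$. The norm of $L_2(\mathbb R)$ is $\|\cdot\|$.

**Assumption 1.** (i) $W=g(X)+\sigma(X)V$, with $V$ independent of $(X,B)$. (ii) $V$ has a smooth positive density $p$ on $\mathbb R$ whose score $-p'/p=P/Q$ is a ratio of polynomials, with $Q>0$.

This implies the conditional independence and full support assumed by Martin (2022). Put $d=\deg P-\deg Q$. Integrability of $p$ leaves two cases.

- *Heavy tails:* $d=-1$ and $p(v)\asymp(1+|v|)^{-1-\kappa}$ for some $\kappa>0$. An example is Student's law with $\kappa$ degrees of freedom.
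- *Light tails:* $d\ge1$ is odd and $-\log p(v)\asymp|v|^{d+1}$ as $|v|\to\infty$. The normal law has $d=1$.

For a function $f$ on $\mathbb R^2$, define
$$f^\dagger(b_0,\xi)=\int e^{i\xi b_1}f(b_0,b_1)\,db_1,\qquad \|f\|_\omega^2=\iint e^{b_0^2/2}\,\omega(\xi)^2\,|f^\dagger(b_0,\xi)|^2\,db_0\,d\xi .$$

**Assumption 2.** $B$ has a conditional density given $X$, and $\mathbf E\|f_{B|X}\|_\omega^2\le L^2$, where $\omega(\xi)=(1+|\xi|)^s$ and $s\ge1/2$.

This asks for smoothness in the slope and Gaussian-type tails in the intercept. No smoothness in $x$ is required. Write
$$H(\xi,x)^2=\int e^{b_0^2/2}|f^\dagger_{B|X=x}(b_0,\xi)|^2db_0,\qquad H(\xi)^2=\mathbf E H(\xi,X)^2,$$
so that $\|\omega H\|\le L$.

The researcher has learners $\hat g$, $\hat\sigma$ and $\hat F$. The last estimates the conditional law $F(\cdot|w,x)$ of $Y$. They are trained on other data and treated as fixed.

**Assumption 3.** For some $\epsilon,\eta,\delta\in[0,1]$ and all $x$:

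(i) $\hat\sigma(x)\ge1$ and $|\hat g(x)|\le2\hat\sigma(x)$;

(ii) $|g(x)-\hat g(x)|\le\epsilon\hat\sigma(x)$ and $|\log(\sigma(x)/\hat\sigma(x))|\le\eta$;

(iii) $\mathbf E\big[\mathrm{TV}\big(\hat F(\cdot|W,X),F(\cdot|W,X)\big)^2\big]\le\delta^2$.

Here $\mathrm{TV}\le1$ is total variation distance, so $\delta=1$ means that no outcome learner is available. Part (iii) provides the regression on $(W,X)$ of any transformation of $(W,Y)$ bounded by one, with root mean squared error at most $2\delta$. Martin's sieve coefficients are built from regressions of this kind.

The generated regressor is $Z=(W-\hat g(X))/\hat\sigma(X)$. Let $p_x$ be its density given $X=x$, and define
$$r(z,x)=\frac{p_x(z)}{\mathbf E\,p_X(z)},\qquad \mu_\xi(z,x)=\mathbf E[e^{i\xi Y/W}\mid Z=z,X=x],\qquad \mathcal E(t)=\epsilon t^d+\eta t^{d+1}.$$
The difference $r-1$ measures the confounding left by the first stage.

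**Lemma 2.1.** *Under Assumptions 1–3 there are $C_0\ge1$ and $R_0\ge8C_0$, depending only on $p$, such that the following hold.*

*(i) $\mu_\xi(\cdot,x)$ extends analytically to complex $|z|\ge R_0$, including $\infty$. Moreover $\mu_\xi(\infty,x)=\phi(\xi|x)$ and $|\mu_\xi(z,x)|\le3e^{4\xi^2/|z|^2}H(\xi,x)$.*

*(ii) $r(\cdot,x)$ extends analytically to $\mathcal A=\{z:|z|\ge R_0,\ C_0\mathcal E(|z|)\le1/4\}$, where $|r(z,x)-1|\le8C_0\mathcal E(|z|)$.*

Write $[\Psi]_0$ for the constant coefficient in the Laurent series of $\Psi$. It equals the mean of $\Psi$ over any circle $|z|=u$ in its annulus of analyticity.

The observable regression of $e^{i\xi Y/W}$ on $Z$ is $\mathbf E[\mu_\xi(z,X)r(z,X)]$. With an exact first stage, its constant Laurent coefficient is $\phi(\xi)$. Otherwise, averaging over $|z|=R_0\vee|\xi|$ shows that the coefficient is off by at most a constant times $\mathcal E(R_0\vee|\xi|)H(\xi)$, provided this circle lies in $\mathcal A$. This bound contains no measure of ill-posedness, which is why the estimator targets that coefficient.

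## 3 Estimation of the Slope Density

Let $\hat\mu_\xi(z,x)=\int e^{i\xi y/w}\hat F(dy|w,x)$, where $w=\hat\sigma(x)z+\hat g(x)$. The procedure uses $\hat F$ only through these regressions. Its tuning parameters $(N_1,R_1,T_1)$ and $(N,R,T)$ are set in the appendix.

**Estimation Procedure**

*Step 1.* For $|\xi|\le T_1$, project $z\mapsto\hat\mu_\xi(z,x)$ in $L_2[R_1,2R_1]$ onto the span of $1,z^{-1},\dots,z^{-N_1}$. Call the result $\tilde\mu_\xi(z,x)$. For $|\xi|>T_1$ set $\tilde\mu_\xi=0$.

*Step 2.* Form the separated bins
$$I_j=R+\frac{R}{4N+1}[2j,2j+1],\qquad j=0,\dots,2N.$$
Let $M$ be the smallest number of $Z_i$ in a bin. For each $m\le M$, the $m$-th observations of the bins, in sample order, form a tuple $(z_0,\dots,z_{2N})$. Solve
$$\sum_j\ell_jz_j^k=\mathbb 1\{k=0\},\qquad -N\le k\le N,\tag{3.1}$$
and give the observation at $z_j$ the weight $\Lambda_i=\ell_j/M$. All other observations have weight zero.

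*Step 3.* Compute
$$\hat\phi(\xi)=\frac1n\sum_i\tilde\mu_\xi(\infty,X_i)+\sum_i\Lambda_i\big\{e^{i\xi Y_i/W_i}-\tilde\mu_\xi(Z_i,X_i)\big\},\qquad \hat f(b)=\frac1{2\pi}\int_{-T}^Te^{-i\xi b}\hat\phi(\xi)\,d\xi .$$

Since $Y/W=B_1+B_0/W$, the negative powers in (3.1) remove the intercept. The positive powers absorb confounding that grows with the treatment. The law of $V$ enters only through the tuning parameters.

## 4 Asymptotic Analysis

Fix $p$, $s$ and $L>0$, and define
$$\mathcal R_n=\inf_{\hat f}\ \sup\ \big(\mathbf E\|\hat f-f_{B_1}\|^2\big)^{1/2}.$$
The infimum is over all functions of the sample and the learners. The supremum is over all distributions and learners satisfying Assumptions 1–3. Put
$$T_n=n^{1/(2s+1+\kappa)},\qquad T_\delta=\delta^{-2/(2s+1+\kappa)}\qquad\text{(heavy tails)},$$
$$T_n=\{\log(en)\}^{\lambda},\qquad T_\delta=\{\log(e/\delta^2)\}^{\lambda},\qquad\lambda=\tfrac12+\tfrac1{d+1}\qquad\text{(light tails)}.$$

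**Theorem 4.1.** *Let Assumptions 1–3 hold with $T_n/n\le\delta^2\le1$. With constants depending only on $(p,s,L)$:*

*(i) for heavy tails,*
$$\mathcal R_n\asymp n^{-s/(2s+1+\kappa)}+\eta\,\delta^{2s/(2s+1+\kappa)};$$

*(ii) for light tails,*
$$\mathcal R_n\asymp T_n^{-s}+\sup_{t\ge T_\delta}\,t^{-s}\min\{1,\ \epsilon t^d+\eta t^{d+1}\}.$$

*The lower bounds remain valid if the law of $X$ and the function $\mathbf E[B|X]$ are known.*

In each part, the first term is the rate under random assignment. The second is the price of the first stage.

In part (i), let $\vartheta=2s/(2s+1+\kappa)$ and $\eta=\delta=n^{-\varphi}$, within the permitted range of $\delta$. Then, for every $\epsilon\le1$,
$$\mathcal R_n^2\asymp n^{-\vartheta}+n^{-2\varphi(1+\vartheta)} .$$
The random-assignment rate is attainable exactly when $\varphi\ge\vartheta/(2+2\vartheta)$, a threshold below $1/4$. Averaging the conditional estimates of Step 1 gives only the bound $n^{-2\varphi\vartheta}$, by (A.2) below. The correction in Step 3 improves this first-stage term by the factor $n^{-2\varphi}$, and no method does better.

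In part (ii), setting $\delta=1$ gives
$$\mathcal R_n\asymp\{\log(en)\}^{-\lambda s}+\epsilon^{\min(1,s/d)}+\eta^{\min(1,s/(d+1))}.$$
The location error is therefore amplified if and only if $s<d$. Because the lower bound allows $\mathbf E[B|X]$ to be known, demeaning the outcome cannot make this error second order.

An outcome learner helps little here. If $\eta=0$, $s\ge d$ and $\epsilon\le T_\delta^{-d}$, the price is $\epsilon\{\log(e/\delta^2)\}^{-\lambda(s-d)}$, far above the product $\epsilon\delta$. This is the error that persists as $n\to\infty$ with the learners fixed. If instead $\epsilon$ and $\eta$ decay polynomially in $n$, the sampling term dominates. For smoother slopes the ranking is reversed.

**Corollary 4.2.** *Let $V$ have light tails, and replace the weight in Assumption 2 by $\omega(\xi)=e^{s\xi^2}$ with $s>0$. If $\delta=1$ and $\max(\epsilon,\eta)=n^{-\varphi}$ for a fixed $0<\varphi<1/2$, then $\mathcal R_n\asymp n^{-\varphi}$.*

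For small $s$ and large $L$, this class contains both simulation designs of Martin (2022). On it, the slope density can be estimated at exactly the ML rate.

**Remark 4.1.** The lower bound is easiest to see for standard normal $V$. Let $\gamma$ denote the value of the unlearned location error. For a smooth bump $\zeta$ and a Schwartz function $U$, perturb the joint density of $(B,\gamma)$ by
$$\{\zeta'(\gamma)-\gamma\zeta(\gamma)\}\,\partial_{b_0}U(b)+\zeta(\gamma)\,\partial_{b_1}U(b).$$
The second term changes the slope density. The first cancels its effect on the law of $(W,Y)$ exactly.

**Remark 4.2.** The models used for the term $T_n^{-s}$ do not depend on $X$. That term therefore also bounds the risk for $f_{B|X=x}$ from below, even if this density is known to be constant in $x$. With a normal residual, no estimator of it has a polynomial rate uniformly under Assumption 2. This does not contradict Martin's Theorem 4.1, which rests on high-level conditions for a fixed distribution.

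## 5 Conclusion

Under Assumptions 1–3, the tails of the treatment residual decide what a generated regressor costs for the marginal slope density. A bounded location error is free under polynomial tails. Under light tails its price is governed by the degree of the score.

The results need uniform error bounds for $\hat g$ and $\hat\sigma$, and the tuning uses $s$ and the error bounds. I do not treat mean-square guarantees for these two learners, non-rational scores, adaptation, or the optimal rate for the joint conditional density.

## A Proof of Theorems

Constants $c,C>0$ depend only on $(p,s,L)$ and may change between occurrences. Two auxiliary lemmas are proved at the end.

**Proof of Lemma 2.1.** By conditional independence,
$$\mu_\xi(z,x)=\int\exp\Big(\frac{i\xi b_0}{\hat\sigma(x)z+\hat g(x)}\Big)f^\dagger_{B|X=x}(b_0,\xi)\,db_0 .$$
For $|z|\ge4$ the denominator has modulus at least $|z|/2$. Part (i) follows from Cauchy–Schwarz and $\int e^{2t|b|-b^2/2}db\le2\sqrt{2\pi}\,e^{2t^2}$.

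For (ii), put $G=(g-\hat g)/\hat\sigma$ and $S=\log(\sigma/\hat\sigma)$, evaluated at $x$. Then $p_x(z)=e^{-S}p(e^{-S}(z-G))$, so
$$\log\frac{p_x(z)}{p(z)}=-S-\int_z^{e^{-S}(z-G)}\frac{P(v)}{Q(v)}\,dv .$$
Integrate along the straight segment. For complex $|z|\ge R_0$ with $R_0$ large, its points have modulus comparable to $|z|$, and its length is at most $C(\epsilon+\eta|z|)$. The right side is therefore analytic and bounded by $C_0\mathcal E(|z|)$. On $\mathcal A$ this gives $|p_x/p-1|\le2C_0\mathcal E\le1/2$. The same holds for the average over $X$, and dividing proves (ii). ∎

**Proof of Theorem 4.1, upper bound.** Let $\mathcal B$ denote the second term of the claimed rate. For heavy tails, $\mathcal B=\eta T_\delta^{-s}$. For light tails $\mathcal E$ is nondecreasing, so multiplying $T_\delta$ by a constant changes $\mathcal B$ by at most a constant factor.

We may assume that $n$ is large, since otherwise the zero estimator suffices. By Plancherel we work with characteristic functions. For $u\ge1$ put $\underline p(u)=u\inf_x\inf_{z\in[u,2u]}p_x(z)$. Then $\underline p(u)\ge cu^{-\kappa}$ for heavy tails and $\underline p(u)\ge e^{-Cu^{d+1}}$ for light tails.

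*Tuning.* Let $A=10^4$ and $\theta=e^{-2}/A$. For heavy tails take
$$N_1=N=\lceil s\rceil,\qquad T_1=T_\delta,\quad R_1=2T_\delta,\qquad T=T_n,\quad R=4T_n .$$
For light tails, let $R_*\le\infty$ solve $C_0\mathcal E(R_*)=1/4$ and take
$$N_1=\lfloor c_1\log(1/\delta)\rfloor,\qquad R_1=N_1^{1/(d+1)},\qquad T_1=\tfrac12\theta R_1\sqrt{N_1},$$
$$N=\lfloor c_2\log n\rfloor,\qquad R=\min\{N^{1/(d+1)},\tfrac12\theta R_*\},\qquad T=\min\{\tfrac12\theta R\sqrt N,R_*\}.$$
Here $c_2\le1$ and then $c_1\le c_2\theta^{d+1}$ are small constants.

If $\delta$ exceeds a small constant $\delta_0$, use instead $\tilde\mu=0$, $N_1=T_1=0$ and $R_1=R_0$. In all cases $1+T_1\asymp T_\delta$.

*The error of Step 1.* For $|\xi|\le T_1$ let
$$D(\xi)^2=\mathbf E\sup_{|z|\ge R_1}|\tilde\mu_\xi(z,X)-\mu_\xi(z,X)|^2,$$
and put $D=0$ elsewhere. Suppose $\delta\le\delta_0$.

Let $q$ be the Laurent series of $\mu_\xi(\cdot,x)$ truncated at order $N_1$. Then $\tilde\mu_\xi-q$ is the projection of $\hat\mu_\xi-q$. By Lemma A.1(i), its supremum on $|z|\ge R_1$ is at most $A^{N_1}\|\hat\mu_\xi-q\|_{R_1}$. Assumption 3(iii) gives $\mathbf E\|\hat\mu_\xi-\mu_\xi\|_{R_1}^2\le4\delta^2/\underline p(R_1)$. Lemmas 2.1(i) and A.1(iii) bound $\mu_\xi-q$. Hence, for $R_0\le u\le R_1/2$,
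$$D(\xi)\le CA^{N_1}\big\{\delta\,\underline p(R_1)^{-1/2}+e^{4\xi^2/u^2}(u/R_1)^{N_1}H(\xi)\big\}.$$
For heavy tails take $u=R_0\vee|\xi|$, so that $(u/R_1)^{N_1}\le C\omega(\xi)T_\delta^{-s}$. For light tails take $u=\theta R_1$, so that $4\xi^2/u^2\le N_1$. Both are admissible when $\delta_0$ is small. They give, respectively,
$$\|D\|\le C\big(\delta T_\delta^{(1+\kappa)/2}+T_\delta^{-s}\big)\le CT_\delta^{-s},\qquad \|D\|\le C\big(e^{CN_1}\delta+e^{-N_1}\big)\le C\delta^{c}.\tag{A.1}$$
Adding the frequencies $|\xi|>T_1$ yields, for every permitted $\delta$,
$$\mathbf E\int|\tilde\mu_\xi(\infty,X)-\phi(\xi|X)|^2d\xi\le CT_\delta^{-2s}.\tag{A.2}$$

*A poor treatment learner.* Fix a small $c_*>0$. Suppose $\eta>c_*$ (heavy tails) or $\mathcal E(T_\delta)>c_*$ (light tails). Then $\mathcal B\ge c_*T_\delta^{-s}$. Set all $\Lambda_i=0$ and $T=T_1$. By (A.2), the squared risk is at most $C(T_\delta^{-2s}+1/n)$, which suffices.

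From now on assume the opposite inequality. For heavy tails, $\mathcal A$ is then $\{|z|\ge R_0\}$. The function $r$ is bounded there, hence analytic at infinity, and
$$|r(\infty,x)-1|\le8C_0\eta.\tag{A.3}$$
For light tails, $\mathcal E(Kt)\le K^{d+1}\mathcal E(t)$ when $K\ge1$. So a small $c_*$ ensures $R_*\ge2R_0T_\delta/\theta^2$. Together with $R_1\le R_0T_\delta$, $\delta\ge n^{-1/2}$ and the choice of $c_1$, this gives
$$R_0\vee R_1\le\theta R,\qquad 2R/\theta\le R_*,\qquad T\ge c\min(T_n,R_*),\qquad R_*^{-s}\le C\mathcal B.\tag{A.4}$$
In both cases the frequencies $|\xi|>T$ contribute at most $CT^{-s}\le C(T_n^{-s}+\mathcal B)$. All remaining norms are taken over $|\xi|\le T$.

*Decomposition.* Given $Z_i=z$, the term in braces in Step 3 has mean
$$\Psi_\xi(z)=\mathbf E[(\mu_\xi-\tilde\mu_\xi)(z,X)\,r(z,X)],$$
which is analytic on $\mathcal A$. Since $[\mathbf E(\mu_\xi-\tilde\mu_\xi)(\cdot,X)]_0=\phi(\xi)-\mathbf E\tilde\mu_\xi(\infty,X)$, we have $\hat\phi-\phi=I+II+III+IV$, where
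$$\begin{aligned}
I&=n^{-1}\textstyle\sum_i\tilde\mu_\xi(\infty,X_i)-\mathbf E\tilde\mu_\xi(\infty,X),\\
II&=\textstyle\sum_i\Lambda_i\{e^{i\xi Y_i/W_i}-\tilde\mu_\xi(Z_i,X_i)-\Psi_\xi(Z_i)\},\\
III&=\textstyle\sum_i\Lambda_i\Psi_\xi(Z_i)-[\Psi_\xi]_0,\\
IV&=\big[\mathbf E\{(\mu_\xi-\tilde\mu_\xi)(\cdot,X)\,(r(\cdot,X)-1)\}\big]_0 .
\end{aligned}$$
By (A.2), $\mathbf E\|I\|^2\le C/n$.

*Term II.* Each bin has probability at least $\underline p(R)/(4N+1)$. Chebyshev's inequality for the bin counts and a union bound give
$$\mathbb P(M=0)\le\mathbf E\frac1{M\vee1}\le\frac{CN^2}{n\underline p(R)} .$$
Lemma A.1 gives $\sum_i\Lambda_i^2\le A^{2N}/(M\vee1)$, and $|\tilde\mu_\xi|\le A^{N_1}$ on $|z|\ge R_1$. Given $Z_1,\dots,Z_n$, the summands of $II$ are independent and centered. Thus
$$\mathbf E\|II\|^2+\mathbb P(M=0)\le\frac{CTN^2A^{2N+2N_1}}{n\underline p(R)}.\tag{A.5}$$
For heavy tails this is at most $CT_n^{1+\kappa}/n=CT_n^{-2s}$. For light tails it is at most $e^{CN}/n\le n^{-1/2}$ when $c_2$ is small.

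*Term IV.* For heavy tails, evaluate the coefficient at infinity. Then (A.2) and (A.3) give $\|IV\|\le C\eta T_\delta^{-s}$.

For light tails and $|\xi|\le T_1$, use the circle $|z|=R_1$. By (A.1), these frequencies contribute at most
$$C\mathcal E(R_1)\|D\|\le C\mathcal E(T_\delta)\delta^c\le C\mathcal E(T_\delta)T_\delta^{-s}\le C\mathcal B .$$
For $T_1<|\xi|\le T$, use the circle $|z|=R_0\vee|\xi|$, which lies in $\mathcal A$. It gives
$$|IV|\le C\mathcal E(1+|\xi|)H(\xi).\tag{A.6}$$
On this range $\mathcal E(1+|\xi|)\le C$ and $1+|\xi|\ge cT_\delta$. So (A.6) is at most $C\mathcal B\,\omega(\xi)H(\xi)$, and $\|IV\|\le C\mathcal B$.

*Term III.* If $M=0$, then $III=-[\Psi_\xi]_0$. Its norm is bounded, by (A.2) and the bound on $IV$, so (A.5) covers this event. If $M\ge1$, then $III$ is an average of interpolation errors, and Lemma A.1(iii) applies to each tuple. Recall that $|r|\le3$ on $\mathcal A$.

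For heavy tails take $u'=\infty$. For $|\xi|\le T_1$, the choice $u=R_1$ gives $|III|\le CD(\xi)(T_\delta/T_n)^N$. For $|\xi|>T_1$, the choice $u=R_0\vee|\xi|$ gives $|III|\le C\omega(\xi)H(\xi)T_n^{-s}$. Since $T_\delta\le T_n$ and $N\ge s$, (A.1) yields $\|III\|\le CT_n^{-s}$.

For light tails take $u=\theta R$ and $u'=2R/\theta$, as (A.4) permits. On this annulus $|\Psi_\xi|\le Ce^N\{D(\xi)+H(\xi)\}$. Hence
$$\|III\|\le C(eA\theta)^N=Ce^{-N}\le CT_n^{-s}.$$
Collecting the terms proves the upper bound. ∎

**Proof of Theorem 4.1, lower bound.** Two standard reductions are used (Tsybakov, 2009, Chapter 2).

- *Le Cam.* Suppose two priors are supported on models with targets $f_+$ and $f_-$, respectively, and their sample laws are within total variation $1/2$. Then $\mathcal R_n\ge\|f_+-f_-\|/4$.
- *Assouad.* Suppose the targets are $f+a\sum_{j<J}\tau_je_j$, with orthonormal $e_j$ and $\tau\in\{\pm1\}^J$. If changing one sign moves the sample law by at most $1/2$ in total variation, then $\mathcal R_n^2\ge Ja^2/4$.

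Let $h$ be the Meyer wavelet (Meyer, 1992). It is a real Schwartz function with orthonormal integer translates, and its Fourier transform is supported in $2\pi/3\le|\xi|\le8\pi/3$. From here on $T\ge1$ is a free parameter. Put $h_T(b)=T^{1/2}h(Tb)$ and $\chi(b)=e^{-b^2}$.

Let $k$ be a normalized dilate of $\sum_{j=-1}^1\{\sin(b+j)/(b+j)\}^4$. It is an even density with compactly supported Fourier transform, and $k(b)\asymp(1+|b|)^{-4}$. Dilate it enough that
$$f_0(b)=(2\pi)^{-1/2}e^{-b_0^2/2}k(b_1)$$
satisfies $\|f_0\|_\omega\le L/2$.

The operator $(\mathcal S_wU)(y)=\int U(y-wb_1,b_1)\,db_1$ maps a coefficient density to the outcome density at $W=w$. For Schwartz $U$, integrating the derivative of $b_1\mapsto U(y-wb_1,b_1)$ gives
$$\mathcal S_w\partial_{b_1}U=w\,\mathcal S_w\partial_{b_0}U.\tag{A.7}$$

In all models below, $X$ is uniform on $[0,1]$, $\hat g=0$, $\hat\sigma=1$, and $\hat F(\cdot|w,x)$ has density $\mathcal S_wf_0$. All moments of $h$ vanish, so $\mathbf E[B|X]=0$ throughout. The constant $c_0>0$ is chosen small.

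*Part 1: the first-stage term.* Consider one of the families
$$p_\gamma(w)=p(w-\gamma),\quad (a,\nu)=(\epsilon,d);\qquad\qquad p_\gamma(w)=e^{-\gamma}p(e^{-\gamma}w),\quad(a,\nu)=(\eta,d+1),$$
where $|\gamma|\le a$ and we may assume $a>0$. The location family is used only for light tails, so $\nu\ge0$. Each family satisfies
$$Q_\gamma(w)\,\partial_\gamma p_\gamma(w)=P_\gamma(w)\,p_\gamma(w)\tag{A.8}$$
for polynomials $P_\gamma=\sum_lP_{\gamma,l}w^l$ and $Q_\gamma=\sum_lQ_{\gamma,l}w^l$. For location, they are $P(w-\gamma)$ and $Q(w-\gamma)$. For scale, they are $vP(v)-Q(v)$ and $Q(v)$ at $v=e^{-\gamma}w$.

The coefficients are smooth in $\gamma$. With $m=\deg P_\gamma$, we have $\deg Q_\gamma=m-\nu$ and $P_{\gamma,m}\ge c$. For heavy tails this uses $vP(v)/Q(v)-1\to\kappa>0$.

Fix a nonzero smooth $\zeta\ge0$ with compact support in $(-1,1)$, and write $\zeta_a(\gamma)=\zeta(\gamma/a)$. For $l=0,\dots,m$ define
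$$U_l=\chi^{(m-l)}\otimes h_T^{(l)},\qquad \alpha_l(\gamma)=\partial_\gamma\{\zeta_a(\gamma)Q_{\gamma,l}\}+\zeta_a(\gamma)P_{\gamma,l},$$
and set
$$f_\pm(b|\gamma)=f_0(b)\pm c_0T^{-s-m}\min(1,aT^\nu)\sum_{l=0}^m\alpha_l(\gamma)U_l(b).$$
We have $|\alpha_l|\le C/a$ for $l\le m-\nu$, and $|\alpha_l|\le C$ otherwise. So the coefficient of each $U_l$ is at most $Cc_0T^{-s-l}$ in modulus. Lemma A.2(i) and $s\ge1/2$ show that $f_\pm(\cdot|\gamma)$ are densities with $\|f_\pm\|_\omega\le L$.

Draw $\gamma$ uniformly from $[-a,a]$. Given $\gamma$, draw $W\sim p_\gamma$ and $B\sim f_\pm(\cdot|\gamma)$ independently. These two models have three properties.

(a) *The law of $(W,Y)$ is the same under both signs.* By (A.7), $\mathcal S_wU_l=w^l\mathcal S_wU_0$. The difference of the two densities of $(W,Y)$ is therefore a multiple of $(\mathcal S_wU_0)(y)$ times
$$\int\sum_l\alpha_l(\gamma)w^lp_\gamma(w)\,d\gamma=\int\partial_\gamma\{\zeta_a(\gamma)Q_\gamma(w)p_\gamma(w)\}\,d\gamma=0 .$$
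The first equality is (A.8).

(b) *The slope densities are separated.* Only $U_m$ survives integration over $b_0$. Moreover $(2a)^{-1}\int\alpha_m=(2a)^{-1}\int\zeta_aP_{\gamma,m}\ge c$ and $\|h_T^{(m)}\|=T^m\|h^{(m)}\|$. The two marginal slope densities thus differ in $L_2$ by at least $cT^{-s}\min(1,aT^\nu)$.

(c) *The outcome learner is accurate.* By Lemma A.2(ii), its mean squared total variation error for the law of $Y$ given $(W,\gamma)$ is at most $Cc_0^2T^{-2s-1}\Omega(T)$. This is at most $\delta^2$ whenever $T\ge KT_\delta$, for a large constant $K$.

It remains to make $\gamma$ a function of the observed $X$. Take independent uniform variables $\Xi_0,\dots,\Xi_{J-1}$ on $[0,1]$, with $J=n^2$, and put
$$\gamma(x)=a\big\{2\,\mathrm{frac}(Jx+\Xi_{\lfloor Jx\rfloor})-1\big\},$$
where $\mathrm{frac}$ is the fractional part. Set $(g,\sigma)=(\gamma,1)$ for location and $(g,\sigma)=(0,e^\gamma)$ for scale. Let $f_{B|X=x}=f_\pm(\cdot|\gamma(x))$.

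For every realization of $\Xi$, the variable $\gamma(X)$ is uniform on $[-a,a]$. So the model satisfies Assumptions 1–3 by (c), and its target is the slope density in (b).

With probability at least $1/2$, the $X_i$ fall in distinct cells $[j/J,(j+1)/J)$. Given such $X_i$, the values $\gamma(X_i)$ are independent and uniform under the prior on $\Xi$. By (a), the two mixture laws of the sample agree on this event. Le Cam's bound gives
$$\mathcal R_n\ge cT^{-s}\min(1,aT^\nu)\qquad\text{for all }T\ge KT_\delta .$$
Maximizing over $T$ and over the available families yields $\mathcal R_n\ge c\mathcal B$.

*Part 2: the sampling term.* Let $W=V$, and let $B$ be independent of $X$.

For light tails take $f_\pm=f_0\pm c_0T^{-s}\chi\otimes h_T$, with $T=KT_n$ and $K$ so large that $\Omega(T)\le n^{-2}$. By Lemma A.2, both models are admissible, and their one-observation laws are within total variation $1/(2n)$. Le Cam's bound gives $\mathcal R_n\ge cT_n^{-s}$.

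For heavy tails take $T=T_n$, $J=\lceil T\rceil$ and
$$f_\tau=f_0+c_0T^{-s-1/2}\sum_{j=0}^{J-1}\tau_jU^j,\qquad U^j=\chi\otimes h_T(\cdot-j/T).$$
Rapid decay of $h$ gives $|f_\tau-f_0|\le Cc_0f_0\le f_0/2$. Orthonormality and the spectral support of $h$ give $\|f_\tau-f_0\|_\omega\le Cc_0$. By Lemma A.2(ii) and the triangle inequality, the squared error of $\hat F$ is at most
$$Cc_0^2T^{-2s-\kappa}=Cc_0^2T_n/n\le\delta^2 .$$
So all these models are admissible.

Cauchy–Schwarz gives $\int(\mathcal S_wU)^2/\mathcal S_wf_0\le\int U^2/f_0$ for any $U$. Apply this to $U^j$ directly, and also after $K$ uses of (A.7) with antiderivatives of $h$, for a fixed integer $K>\kappa/2$. This gives
$$\mathbf E\int\frac{(\mathcal S_VU^j)^2}{\mathcal S_Vf_0}\le C\,\mathbf E\min\{1,(V/T)^{2K}\}\le CT^{-\kappa}.$$
Neighboring models thus have one-observation $\chi^2$-divergence at most $Cc_0^2T^{-2s-1-\kappa}=Cc_0^2/n$. Assouad's bound gives $\mathcal R_n^2\ge cT_n^{-2s}$. ∎

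**Proof of Corollary 4.2.** Constants may now depend on $\varphi$. For the lower bound, use Part 1 with $T=1$. The functions $f_0$ and $U_l$ have finite $\omega$-norm because their spectra in $b_1$ are compact. Property (c) is automatic since $\delta=1$.

For the upper bound take $\tilde\mu=0$, $N=\lfloor c_2\log n\rfloor$, $R=N^{1/(d+1)}$ and $T=(s^{-1}\log n)^{1/2}$. Choose $c_2$ so small that (A.5) is at most $n^{-2\varphi}$. Then choose the constant $\theta$ so small that $(eA\theta)^N\le1/n$.

Since $R\to\infty$ and $R_*$ grows polynomially, for large $n$ we have $R_0\le\theta R$, $T\le\theta R\sqrt N/2$ and $T\vee(2R/\theta)\le R_*$. The earlier argument then gives $\|III\|\le C/n$ when $M\ge1$. By (A.6), $\|IV\|\le C(\epsilon+\eta)$. The frequencies above $T$ contribute at most $C/\omega(T)=C/n$. ∎

**Lemma A.1.** *Let $N\ge1$, $R>0$, $A=10^4$ and $\|q\|_R^2=R^{-1}\int_R^{2R}|q|^2$.*

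*(i) Every $q(z)=\sum_{|k|\le N}q_kz^k$ satisfies $\sum_k|q_k|R^k\le A^N\|q\|_R$.*

*(ii) For any $z_j\in I_j$, the system (3.1) has a unique solution, and $\sum_j|\ell_j|\le A^N$.*

*(iii) Let $\Psi$ be analytic with $|\Psi|\le\bar\Psi$ on $u\le|z|\le u'$, where $u\le R/2$ and $4R\le u'\le\infty$. On $[R,2R]$, truncating its Laurent series to $|k|\le N$ causes an error of at most*
$$\Delta=\bar\Psi\{(u/R)^N+(2R/u')^N\}.$$
*If $u'=\infty$, this holds on all of $|z|\ge R$. Moreover $|\sum_j\ell_j\Psi(z_j)-[\Psi]_0|\le A^N\Delta$.*

**Proof.** Rescale to $R=1$. Lagrange interpolation gives $q=\sum_jq(z_j)L_j$, where
$$L_j(z)=\Big(\frac{z_j}{z}\Big)^N\prod_{l\ne j}\frac{z-z_l}{z_j-z_l},\qquad\text{so that }\ell_j=[L_j]_0 .$$
The nodes satisfy $|z_j-z_l|\ge|j-l|/(4N+1)$. Hence the absolute values of the coefficients of all the $L_j$ sum to at most
$$2^N3^{2N}(4N+1)^{2N}\sum_j\frac1{j!\,(2N-j)!}\le(450e^2)^N\le(A/3)^N .$$
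This proves (ii). For (i), choose $z_j$ to minimize $|q|$ on $I_j$. Then $|q(z_j)|\le\sqrt{4N+1}\,\|q\|_R\le3^N\|q\|_R$.

For (iii), Cauchy's estimates bound the coefficients of $z^{-k}$ and $z^k$ by $\bar\Psi u^k$ and $\bar\Psi(u')^{-k}$. Sum the two geometric tails and apply (ii). ∎

**Lemma A.2.** *Let $U=\chi^{(i)}\otimes h_T^{(l)}$ with fixed $i,l\ge0$ and $T\ge1$.*

*(i) $|U|\le CT^{l+1/2}f_0$, $\|U\|_\omega\le CT^{l+s}$ and $\int U=0$.*

*(ii) If $|W|\le e|V|+1$, then $\mathbf E\|\mathcal S_WU\|_{L_1}^2\le CT^{2l-1}\Omega(T)$. Here $\Omega(T)=T^{-\kappa}$ for heavy tails and $\Omega(T)=\exp(-cT^{1/\lambda})$ for light tails.*

**Proof.** Part (i) follows from $|\chi^{(i)}(b)|\le Ce^{-b^2/2}$, the rapid decay of $h$ and its spectral support.

For (ii), a Schwartz antiderivative $h^{(l-K)}$ of order $K$ is obtained by convolving $h^{(l)}$ with a fixed Schwartz function $K$ times. That function has Fourier transform $i/\xi$ on the spectrum of $h$. Hence $\|h^{(l-K)}\|_{L_1}\le C^{K+1}$.

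Writing $\chi$ as a multiple of a convolution of $j$ equal normal densities, and differentiating each once, gives $\|\chi^{(j)}\|_{L_1}\le C(C\sqrt j)^j$. The operator $\mathcal S_w$ is an $L_1$-contraction. So $K$ uses of (A.7) give, with a constant $C_1$ independent of $K$,
$$\|\mathcal S_wU\|_{L_1}\le CT^{l-1/2}\big(C_1|w|\sqrt K/T\big)^K .$$
Taking $K=\lfloor T^2/(eC_1w)^2\rfloor$ bounds this by $CT^{l-1/2}e^{-cT^2/w^2}$.

For heavy tails, $\mathbf Ee^{-cT^2/W^2}\le CT^{-\kappa}$. For light tails, split the expectation at $|W|=T^{2/(d+3)}$. Both parts are at most $C\exp(-cT^{2(d+1)/(d+3)})$, and $2(d+1)/(d+3)=1/\lambda$. ∎
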